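# Limits of Acceleration for Projective Splitting with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Svaiter asked whether the parameters of their projective splitting method for a sum of $n$ maximal monotone operators can make it significantly faster than earlier methods. We study the worst-case form of this question when the proximal stepsizes, coupling coefficients and scaling are held constant. The residual and the initial distance $R$ to the solution set are measured in the norm in which the method projects.

If $n\ge3$ and the operators are processed in a fixed order, nothing improves on Spingarn's method by more than an absolute constant. For each choice of coefficients and each $K$, there is a linear problem on which all of the first $K$ residuals are at least $cR/\sqrt K$, whatever the relaxation factors. This statement fails for $n=2$.

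If the order is drawn at random in each iteration, explicit coefficients reduce the bound on the expected sum of squared residuals from $R^2$ to $O(\sqrt{\log n/n})R^2$. For large $n$, this order of magnitude is optimal. It remains optimal among constant coefficients, up to a factor $\log n$, after any number of initial iterations is discarded, provided that the relaxation factors stay away from $0$ and $2$.

## 1 Background and introduction

Let $T_1,\dots,T_n$ be maximal monotone operators on a real Hilbert space $\mathcal H$, and suppose that the inclusion

$$0\in T_1(x)+\cdots+T_n(x) \tag{1}$$

has a solution. Spingarn's method [19] solves (1) by evaluating the $n$ resolvents independently and averaging the results. Its squared residuals sum to at most $R^2$, where $R$ is the initial distance to the primal-dual solution set. It therefore reaches a residual of $R/\sqrt K$ within $K$ iterations.

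The projective method of Eckstein and Svaiter [4], which extends their two-operator method [3], contains Spingarn's as a special case. It gives each operator its own stepsize, lets each resolvent evaluation use the earlier ones through a triangular array of coefficients, and allows any processing order. The closing section of [4] asks whether this freedom can produce significant acceleration.

The existing complexity results for the method are upper bounds. Machado [12] obtains an $O(1/\sqrt K)$ best-iterate bound and ergodic bounds for $n=2$. Johnstone and Eckstein [8] treat function values and strongly monotone problems.

Lower bounds of order $1/\sqrt K$ are known for the proximal point method [6], essentially for Douglas-Rachford splitting [1], and for a class of stationary linear iterations [5]. They do not cover projective splitting, whose step depends nonlinearly on the iterate and on an arbitrary relaxation sequence. Nor can an oracle argument supply such a bound, because Halpern's iteration [7] attains the rate $1/K$ [9, 11], which is optimal for fixed-point problems [15]. The impossibility results of Ryu [16] and of Malitsky and Tam [13] distinguish $n=2$ from $n\ge3$, but concern storage rather than speed.

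A separate literature studies randomization. For sums of convex functions, Woodworth and Srebro [21] show that it can reduce the number of proximal evaluations by a factor of order $\sqrt n$. See also [2], and [22] for monotone problems with forward evaluations. Sun, Luo and Ye [20] study random orders in ADMM for linear systems. None of these results determines what is attainable within the family of [4].

We prove the following statements about that family.

1. **A fixed order gives no gain.** For $n\ge3$, constant coefficients and a fixed order, the best of the first $K$ residuals is at least $cR/\sqrt K$ in the worst case. The constant $c$ is absolute. The coefficients may be tuned to $K$, and the relaxation factors may be chosen with full knowledge of the problem (Proposition 4).
2. **Random orders give a polynomial gain.** With a fresh random order in each iteration and suitable constant coefficients, the expected sum of squared residuals is $O(\sqrt{\log n/n})R^2$ for all maximal monotone operators (Proposition 6). The residual guarantee thus improves by a factor of order $(n/\log n)^{1/4}$.
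3. **The exponent $1/4$ is sharp in mean square.** Take $n$ large, random orders, any constant coefficients, and relaxation factors bounded away from $0$ and $2$. In the worst case, iterations $K$ through $\Gamma K$ contribute at least $cR^2/\sqrt{n\log n}$ to that expected sum. Here $\Gamma$ depends on the parameters but not on $K$ (Proposition 8).

To our knowledge, these results are new. They describe the family of [4], and we do not claim that the method in the second statement competes with oracle-optimal methods.

Section 2 fixes the notation, and Sections 3, 4 and 5 prove the three statements. Section 6 shows that the bound on the full sum is sharp including its logarithm, and that the case $n=2$ is exceptional. Section 7 lists open questions. Two appendices contain the matrix estimates.

## 2 The iteration and its residual

Let $\mathbf 1\in\mathbb R^n$ be the vector of ones, and put $P=\mathbf 1\mathbf 1^\top/n$ and $Q=I-P$. Real $n\times n$ matrices act on $\mathcal H^n$ in the natural way. For $x\in\mathcal H^n$ and a permutation $\pi$, write

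$$\bar x=\frac1n\sum_i x_i,\qquad \|x\|_n^2=\frac1n\sum_i\|x_i\|^2,\qquad x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)}).$$

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

The method works in the space $V=\{(z,w)\in\mathcal H\times\mathcal H^n\mid\bar w=0\}$, with $\|(z,w)\|^2=\|z\|^2+\|w\|_n^2$. It seeks a point of the extended solution set

$$S=\{(z,w)\in V\mid w_i\in T_i(z),\ i=1,\dots,n\}.$$

Call a real $n\times n$ matrix $B$ *admissible* if it is lower triangular and $B+B^\top$ is positive definite.

**Algorithm 1** *Fix an admissible $B$ and $p^0\in V$. At iteration $k$, given $p^k=(z,w)$ and an order $\pi=\pi_k$:*

1. *Find $x,y\in\mathcal H^n$ with $y_i\in T_i(x_i)$ for all $i$ and*
$$u_\pi=Bv_\pi,\qquad\text{where } u=x-z\mathbf 1,\quad v=w-y. \tag{2}$$
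2. *Set $g^k=(\bar y,Qx)$ and $q^k=(\bar x,Qy)$.*
3. *Choose $\rho_k\in(0,2)$ and set*
$$\theta_k=\frac{\langle u,v\rangle_n}{\|g^k\|^2},\qquad h_k=\rho_k\theta_k,\qquad p^{k+1}=p^k-h_kg^k. \tag{3}$$

We call step 1 a *sweep*. Because $B$ is triangular with positive diagonal, the sweep has a unique solution, found with one resolvent evaluation per operator. The *residual* $\|g^k\|$ measures how far the $y_i$ are from summing to zero and how far the $x_i$ are from agreeing. We put $R=\operatorname{dist}(p^0,S)$.

Algorithm 1 is the method of [4, Section 5.1] with exact resolvents, scaling $\eta=1/\sqrt n$, and $B=\mathbf A^{-1}\mathbf\Lambda$ in the notation of that paper. For constant coefficients, admissibility is exactly the matrix condition imposed there.

Any other fixed $\eta$ amounts to running Algorithm 1 on the operators $\eta\sqrt n\,T_i$, with $w$ and $B$ rescaled accordingly. Our results therefore apply to every fixed $\eta$, provided that $R$ and the residual are computed for the rescaled problem. This is what we mean by using the norm in which the method projects. The lower bounds also apply to the inexact method of [4], which permits exact evaluations.

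Dropping the index $k$, we have

$$g=(-\bar v,Qu),\qquad p-q=(-\bar u,Qv),\qquad \langle p-q,g\rangle=\langle u,v\rangle_n. \tag{4}$$

If $g=0$, admissibility forces $u=v=0$ and $p\in S$. In that case we set $\theta=0$.

The pairs $(q,g)$ obtained from all choices of $y_i\in T_i(x_i)$ form the graph of a maximal monotone operator $M$ on $V$, whose zero set is $S$. This operator is Spingarn's partial inverse [19]. For $p^*\in S$, expanding (3) and using $\langle q-p^*,g\rangle\ge0$ gives

$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-\rho_k(2-\rho_k)\theta_k^2\|g^k\|^2. \tag{5}$$

Spingarn's method is the case $B=I$, $\rho_k=1$. There $\theta_k=1$ whenever $g^k\ne0$, so $\sum_k\|g^k\|^2\le R^2$.

In the examples, we regard $\mathbb C^m$ as a real Hilbert space. Multiplication by a number with nonnegative real part is then maximal monotone. We will use the inequality

$$|a|^2-|a-\mathrm ihb|^2\le\min\{|a-b|^2,\ 2h|b||a-b|\}\qquad(a,b\in\mathbb C,\ h\ge0), \tag{6}$$

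which holds because the left side equals $|a-b|^2-|a-b-\mathrm ihb|^2$.

## 3 A lower bound for a fixed order

In this section the order is fixed, and we may take it to be the identity. Put $\lambda=\|B\|$. The assumption $n\ge3$ enters only through the following lemma, proved in Appendix A.

**Lemma 1** *There is an absolute constant $C_0\ge1$ such that $\|B\|\le C_0\|QBQ\|$ for every $n\ge3$ and every admissible $B$.*

Our example has two parts. The first converges slowly unless the steps $h_k$ are long, and the second prevents them from being long. In a direct sum of problems, the parts interact only through $h_k$. We therefore analyze each part under the recursion $p^{k+1}=p^k-h_kg^k$ with *arbitrary* $h_k\ge0$.

**Lemma 2** *Let $n\ge3$, $\Lambda=C_0(1+1/\lambda)$ and $0<\omega\le1/(8\Lambda)$. Let every $T_i$ be multiplication by $1/(\mathrm i\omega)$ on $\mathbb C$. There is a unit vector $p^0$ with the following property. If $\|p^k\|^2\le2$ for $k\le K$ and*

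$$4\omega^2\Lambda\sum_{k<K}\min\{\Lambda,h_k\}\le\frac34, \tag{7}$$

*then $\|g^k\|\ge\omega/8$ for all $k\le K$.*

*Proof.* Write $[a,b]=a^\top b/n$. Lemma 1 and a top singular pair of $QB^\top Q$ give real vectors $e,f\perp\mathbf 1$ and a real number $\kappa$ with

$$B^\top f=e+\kappa\mathbf 1,\qquad\|e\|_n=1,\qquad\|f\|_n\le C_0/\lambda,\qquad|\kappa|\le C_0.$$

Define two linear functionals on $V$ by

$$s(z,w)=[e,w],\qquad \tilde s(z,w)=[e+\mathrm i\omega f,w]+\mathrm i\omega\kappa z.$$

Then $|s(p)|\le\|p\|$ and $|\tilde s(p)-s(p)|\le\omega\Lambda\|p\|$.

In any sweep, (2) gives $[f,Qx]=[f,Bv]=[e,w]-[e,y]-\kappa\bar y$. Since $x=\mathrm i\omega y$, we also have $[e,Qx]=\mathrm i\omega[e,y]$. Together these identities yield

$$\tilde s(g)=\mathrm i\omega\,s(p). \tag{8}$$

Hence $\tilde s(p^{k+1})=\tilde s(p^k)-\mathrm ih_k\omega s(p^k)$, and (6) implies

$$|\tilde s(p^k)|^2-|\tilde s(p^{k+1})|^2\le4\omega^2\Lambda\min\{\Lambda,h_k\}.$$

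Take $p^0=(0,e)$, so that $|\tilde s(p^0)|\ge1$. By (7), $|\tilde s(p^k)|\ge1/2$ for $k\le K$, and so $|s(p^k)|\ge1/2-\sqrt2/8\ge1/4$. The functional $\tilde s$ has norm at most $2$, so (8) gives the claim. □

The second part is built, as is customary in lower bounds for linear equations [14], by prescribing a spectrum and a measure on it. The polynomial estimate that we use is a form of the Bernstein-Walsh inequality.

**Lemma 3** *Suppose that $2\lambda\le a\le1/(10\lambda)$, and let $K\ge1$. There are a finite-dimensional problem, with all $T_i$ equal to one linear monotone operator, and a unit vector $p^0$ such that*

$$\|g^k\|\ge a\|p^k\|,\qquad \|p^k\|\ge e^{-40a\lambda K}\prod_{l<k}(1+ah_l)\qquad(k\le K).$$

*Proof.* Let $A=1/(5\lambda)$, and let $\mathcal C\subset\mathbb C$ be the circle with diameter $[a,A]$. Each $\gamma\in\mathcal C$ satisfies $|\gamma|\ge2\lambda$ and $\operatorname{Re}(1/\gamma)\ge5\lambda$.

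We first construct, for each such $\gamma$, a problem on $\mathbb C$ and a point $p\ne0$ whose sweep gives $g=\gamma p$. The matrix

$$Z=P/\gamma-(I-BQ/\gamma)^{-1}B$$

is within $2\lambda$ of the normal matrix $P/\gamma$. The closed discs of radius $2\lambda$ about $0$ and $1/\gamma$ are disjoint. By the Bauer-Fike theorem and continuity of eigenvalues, $Z$ has an eigenvalue $\zeta$ in the second disc, so $\operatorname{Re}\zeta>0$.

Let $y$ be an eigenvector for $\zeta$, and let each $T_i$ be multiplication by $1/\zeta$. Put $x=\zeta y$ and $p=(z,w)=(\bar y,Qx)/\gamma$. Multiplying $x=Zy$ by $I-BQ/\gamma$ gives $x-z\mathbf 1=B(w-y)$. Thus $(x,y)$ is the sweep at $p$, and $g=\gamma p$. Moreover $p\ne0$, because the sweep at $0$ is $0$. By linearity, $g=\gamma p$ also holds at every complex multiple of $p$.

Next, let $\gamma_0$ and $r$ be the center and radius of $\mathcal C$. For a polynomial $F$ of degree at most $K$, the function $F(\gamma)\,(r/(\gamma-\gamma_0))^K$ is holomorphic outside $\mathcal C$, including at infinity. Its value at $-a$ is therefore its integral against the Poisson probability measure on $\mathcal C$.

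These functions form a finite-dimensional space. By Carathéodory's theorem, we may replace the measure by finitely many points $\gamma_j\in\mathcal C$ with probabilities $\nu_j$, independent of $F$. Since

$$\frac{a+\gamma_0}{r}=1+\frac{4a}{A-a}\le1+40a\lambda,$$

we obtain

$$|F(-a)|\le e^{40a\lambda K}\Big(\sum_j\nu_j|F(\gamma_j)|^2\Big)^{1/2}. \tag{9}$$

Take the direct sum of the problems constructed for the $\gamma_j$, starting the $j$th at a multiple of its point $p$ with norm $\sqrt{\nu_j}$. After $k$ steps, this component has been multiplied by $F_k(\gamma_j)$, where $F_k(\gamma)=\prod_{l<k}(1-h_l\gamma)$. The two claims follow from $|\gamma_j|\ge a$ and (9). □

**Proposition 4** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and $K\ge1$, let $B$ be admissible, and suppose that Algorithm 1 uses the same order in every iteration. Then there are linear monotone operators on a finite-dimensional space and a point $p^0\notin S$ such that, for every sequence $\rho_k\in(0,2)$,*

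$$\min_{0\le k\le K}\|g^k\|\ge\frac{cR}{\sqrt K}.$$

*Proof.* In each case below, $0\in S$ and $\|p^0\|^2\le2$. Hence $R^2\le2$, and (5) gives $\|p^k\|^2\le2$ for all $k$. It suffices to prove $\|g^k\|\ge c/\sqrt K$ for $k\le K$.

Suppose first that $\lambda\ge1/10$. Then $\Lambda\le11C_0$, and we use Lemma 2 with $\omega=1/(8\Lambda\sqrt K)$. Condition (7) holds for all steps.

Suppose next that $\lambda<1/10$ and $\lambda^2K<1$. We use Lemma 3 with $a=\max\{2\lambda,K^{-1/2}\}$. Then $a\lambda K\le2$, so $\|g^k\|\ge e^{-80}K^{-1/2}$.

Finally, suppose that $\lambda<1/10$ and $\lambda^2K\ge1$. Take the direct sum of the problem of Lemma 3 with $a=2\lambda$ and that of Lemma 2 with $\omega=1/(50C_0\sqrt K)$. Since the iterates are bounded by $\sqrt2$, Lemma 3 gives

$$\sum_{k<K}\min\{1,\lambda h_k\}\le\sum_{k<K}\log(1+2\lambda h_k)\le80\lambda^2K+\log\sqrt2\le81\lambda^2K.$$

Here $\Lambda\le2C_0/\lambda$. It follows that $\Lambda\sum_{k<K}\min\{\Lambda,h_k\}\le324C_0^2K$ and $\omega\Lambda\le1/25$. The hypotheses of Lemma 2 are satisfied, so $\|g^k\|\ge\omega/8$. □

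## 4 A faster scheme using random orders

From now on, *random orders* means that the $\pi_k$ are independent and uniformly distributed. For $t>1$, define $B_t$ by

$$(B_tv)_i=\frac{v_i}{t}+\Big(t-\frac1t\Big)m_i,\qquad m_i=\frac1i\sum_{j\le i}v_j.$$

A sweep with this matrix needs only one running sum. The matrix is admissible: from $v_i=im_i-(i-1)m_{i-1}$ we get $2v_im_i\ge im_i^2-(i-1)m_{i-1}^2$, and hence $\sum_iv_im_i\ge0$.

The sweep resembles stochastic dual averaging [10]. We show that it evaluates the resolvent of $M$ with the *large* stepsize $t$, up to a small relative error in mean square. The projection then acts as in the hybrid method of Solodov and Svaiter [18].

**Lemma 5** *Suppose that $1<t^4\le n/(648(1+\log n))$. Given $p\in V$, write $p=q^\circ+tg^\circ$ with $g^\circ\in M(q^\circ)$, and put $\delta=t\|g^\circ\|$. A sweep at $p$ with $B_t$ and a uniformly random order satisfies*

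$$\mathbb E\,\Delta^2\le\delta^2/36,\qquad\text{where }\Delta^2=\|q-q^\circ\|^2+t^2\|g-g^\circ\|^2.$$

*Proof.* The pair $(q^\circ,g^\circ)$ exists by Minty's theorem. Let it arise from $y_i^\circ\in T_i(x_i^\circ)$, so that $z=\bar x^\circ+t\bar y^\circ$ and $w=Qy^\circ+tQx^\circ$. Put $\xi=-tQx^\circ$. Then $\bar\xi=0$, $\|\xi\|_n\le\delta$, and

$$y_i^\circ-w_i=\bar y^\circ+\xi_i,\qquad x_i^\circ+(y_i^\circ-w_i)/t=z-(t-1/t)\bar y^\circ.$$

Write $x'=x-x^\circ$ and $y'=y-y^\circ$. Subtracting the last identity from (2) gives

$$x'_{\pi(i)}+\frac{y'_{\pi(i)}}t=-\frac{t-1/t}{i}\,E_i,\qquad E_i=\sum_{j\le i}\big(y'_{\pi(j)}+\xi_{\pi(j)}\big). \tag{10}$$

Monotonicity gives $\langle x'_j,y'_j\rangle\ge0$, so (10) implies $\langle E_i,y'_{\pi(i)}\rangle\le0$. Consequently $\|E_i\|^2\le\langle E_i,E_{i-1}+\xi_{\pi(i)}\rangle$, and

$$\|E_i\|\le\|E_{i-1}+\xi_{\pi(i)}\|.$$

The vector $E_{i-1}$ is determined by $\pi(1),\dots,\pi(i-1)$. Given these indices, the conditional mean of $\xi_{\pi(i)}$ is the average of $\xi$ over the remaining $n-i+1$ indices. These form a uniformly random subset, so this average has mean square at most $\delta^2/(n-i+1)$.

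For $a_i=(\mathbb E\|E_i\|^2)^{1/2}$, we deduce that

$$a_i^2\le\Big(a_{i-1}+\frac{\delta}{\sqrt{n-i+1}}\Big)^2+\delta^2.$$

By induction,

$$a_i\le\delta\sqrt i+\delta\sum_{j\le i}(n-j+1)^{-1/2}\le3\delta\sqrt i.$$

Using $t>1$ and monotonicity again,

$$\Delta^2\le t^2\|x'\|_n^2+\|y'\|_n^2+t^2\|\bar y'\|^2\le t^2\|x'+y'/t\|_n^2+t^2\|E_n/n\|^2.$$

By (10), the expectation of the right side is at most

$$\frac{9t^4\delta^2}{n}\sum_{i\le n}\frac1i+\frac{9t^2\delta^2}{n}\le\frac{18t^4(1+\log n)}{n}\,\delta^2\le\frac{\delta^2}{36}.\qquad\square$$

**Proposition 6** *Let $t$ be as in Lemma 5. Run Algorithm 1 with $B_t$, $\rho_k=1$ and random orders. For all maximal monotone $T_1,\dots,T_n$ with $S\ne\emptyset$,*

$$\mathbb E\sum_{k=0}^\infty\|g^k\|^2\le\frac{4R^2}{t^2}.$$

*If, in addition, $\operatorname{dist}(q,S)\le\kappa\|g\|$ whenever $g\in M(q)$, then*

$$\mathbb E\operatorname{dist}(p^k,S)^2\le\Big(1-\frac{3}{8(1+\kappa/t)^2}\Big)^kR^2.$$

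*Proof.* Condition on $p=p^k$, which we may assume is not in $S$. We have $p-q=tg-t(g-g^\circ)-(q-q^\circ)$. Hence, by (4),

$$\theta\|g\|=\frac{\langle p-q,g\rangle}{\|g\|}\ge\delta-2t\|g-g^\circ\|-\|q-q^\circ\|\ge\delta-\sqrt5\,\Delta.$$

Also $t\|g\|\le\delta+\Delta$. Lemma 5 therefore gives

$$\mathbb E\,\theta^2\|g\|^2\ge(1-\sqrt5/6)^2\delta^2\ge\tfrac38\delta^2,\qquad t^2\,\mathbb E\|g\|^2\le(7/6)^2\delta^2\le\tfrac32\delta^2.$$

Summing (5) proves the first claim. Under the additional hypothesis,

$$\operatorname{dist}(p,S)\le\|p-q^\circ\|+\kappa\|g^\circ\|=(1+\kappa/t)\delta,$$

and (5) gives the second. □

With the largest permitted $t$, the first bound is $O(\sqrt{\log n/n})R^2$. The constants have not been optimized, and $t>1$ requires $n$ to be several thousand. For smaller $n$, Spingarn's method already satisfies a bound of this form.

The second bound improves on Spingarn's method by a factor of order $t^2$ in the iteration count when $\kappa\ge t$. Indeed, for $T_i=\mathrm i/\kappa$ and $w^0=0$, that method multiplies the squared distance by exactly $1-1/(1+\kappa^2)$ in each iteration.

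Randomness is needed only for the speed. Inequality (5) and the convergence theorem of [4] apply to every realization of the orders.

## 5 A lower bound for random orders

Put $\tau=(n\log n)^{1/4}$. We show that no constant matrix achieves an effective stepsize much larger than $\tau$, even late in the run.

We first record some crude bounds. Let $\kappa_B>0$ be the least eigenvalue of $(B+B^\top)/2$, and put $L=(1+\|B\|)^2/\kappa_B$. From (4) and $\langle u,v\rangle_n\ge\kappa_B\|v\|_n^2$, every sweep with $g\ne0$ satisfies

$$\|p-q\|\le\|u\|_n+\|v\|_n\le L\|g\|,\qquad\theta\ge1/L. \tag{11}$$

The next lemma provides a slowly rotating coordinate in which $L$ can be replaced by $C\tau$, in mean square, *at every point $p$*. Its proof is in Appendix B.

**Lemma 7** *Let $n$ exceed a suitable absolute constant, let $B$ be admissible, and let $\omega>0$ be sufficiently small in terms of $B$. There are skew-symmetric linear operators $T_i$ on $\mathbb C$ or $\mathbb C^n$, a linear functional $s:V\to\mathbb C$ of norm at most $1$, and a point $p^0$ such that:*

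1. *$s(p^0)=1$ and $\|p^0\|^2\le2$.*
2. *Every sweep satisfies $s(g)=\mathrm i\omega s(q)$.*
3. *At every $p\in V$, a sweep in uniformly random order satisfies $\mathbb E|s(p-q)|^2\le C\tau^2\,\mathbb E\|g\|^2$.*

**Proposition 8** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $B$ be admissible, and let $0<\underline\rho\le\overline\rho<2$. There is an integer $\Gamma=\Gamma(B,\underline\rho,\overline\rho)$ such that, for every $K\ge1$, some finite-dimensional linear problem and some $p^0\notin S$ give*

$$\mathbb E\sum_{k=K}^{\Gamma K}\|g^k\|^2\ge\frac{cR^2}{\sqrt{n\log n}}$$

*under random orders. The bound holds for every rule that chooses $\rho_k\in[\underline\rho,\overline\rho]$ from the problem data and $\pi_0,\dots,\pi_k$.*

*Proof.* Use the problem of Lemma 7 with $\omega=\omega_0/\sqrt K$, where $\omega_0$ will be chosen below. Put $d_k=s(p^k-q^k)$. Since $s(p^{k+1})=s(p^k)-\mathrm ih_k\omega s(q^k)$, inequality (6) gives

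$$|s(p^k)|^2-|s(p^{k+1})|^2\le\min\{|d_k|^2,\ 2h_k\omega|s(q^k)||d_k|\}. \tag{12}$$

Apply (5) with $p^*=0$, together with (11). They bound $\sum_kh_k^2\|g^k\|^2$ and $\sup_k\|q^k\|$ by quantities depending only on $B,\underline\rho,\overline\rho$.

Since $|d_k|\le L\|g^k\|$, the second bound in (12) and the Cauchy-Schwarz inequality give

$$1-|s(p^K)|^2\le L'\omega\sqrt K=L'\omega_0,$$

where $L'$ depends only on the same parameters. Fix $\omega_0\le1/(2L')$, small enough for Lemma 7. Then $|s(p^K)|^2\ge1/2$ for every realization.

If $|s(p^k)|<1/2$ for some $k\in[K,\Gamma K]$, the first bound in (12) shows that $\sum_{k=K}^{\Gamma K}|d_k|^2\ge1/4$. Otherwise, throughout this range,

$$\tfrac12\le|s(q^k)|+|d_k|\le(1/\omega_0+L)\sqrt K\,\|g^k\|.$$

Choose $\Gamma\ge1+(1/\omega_0+L)^2$. In either case,

$$\sum_{k=K}^{\Gamma K}\big(|d_k|^2+\|g^k\|^2\big)\ge\frac14.$$

The order $\pi_k$ is independent of $p^k$, so Lemma 7 gives $\mathbb E|d_k|^2\le C\tau^2\mathbb E\|g^k\|^2$. Taking expectations and using $R^2\le2$ completes the proof. □

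## 6 Variations and special cases

### 6.1 Coefficients that vary by iteration

For the full sum of squared residuals, Proposition 6 is sharp including its logarithm. This remains true if the coefficients and orders vary arbitrarily, because the first sweep already supplies the lower bound.

**Proposition 9** *For each sufficiently large $n$, there are a linear problem and a point $p^0\notin S$ such that, for every admissible $B$ and every order,*

$$\|g^0\|^2\ge\frac{R^2}{18}\sqrt{\frac{\log n}{n}}.$$

*Proof.* Let $\mu=(\log n/n)^{1/4}$, $\mathcal H=\mathbb R\times\mathbb R^n$ and $T_i=\mu I$. Start from $z=(1,0)$ and $w_i=(0,Qe_i)$, where the $e_i$ are the coordinate vectors. Then $R^2\le2$.

The matrix $X=I-(I+\mu B)^{-1}$ is lower triangular, and $\|X\|\le1$ because $B$ is monotone. Equation (2) becomes $u_\pi=X(w_\pi/\mu-z\mathbf 1)$. With $a=\mathbf 1-X\mathbf 1$, we obtain

$$\|g^0\|^2\ge\mu^2\bar a^2+\|Qa\|_n^2+\frac{\|QXQ\|_F^2}{\mu^2n}. \tag{13}$$

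We may assume that $\|g^0\|\le\mu/2$. Then $|\bar a|\le1/2$ and $\|Qa\|\le\mu\sqrt n/2$. Row $i$ of $X$ has at most $i$ nonzero entries, and $X\mathbf 1=(1-\bar a)\mathbf 1-Qa$. For $m=\lceil\mu^2n\rceil$, it follows that

$$\|X\|_F\ge\Big(\sum_{i\ge m}\frac{(X\mathbf 1)_i^2}{i}\Big)^{1/2}\ge\frac12\sqrt{\log(n/m)}-\frac12.$$

The matrices $PX$ and $QXP$ have rank and norm at most $1$. Hence $\|QXQ\|_F^2\ge\|X\|_F^2-2\ge(\log n)/9$ for large $n$. Now (13) gives $\|g^0\|^2\ge\mu^2/9$. □

### 6.2 Two operators

For $n=2$, Lemma 1 fails, and so does Proposition 4. As the coupling coefficient approaches its limiting value $2$, one combination of $z$ and $w$ moves slowly and plays the role of the anchor in Halpern's iteration. The estimate below follows the usual analysis of that iteration through successive differences, as in [17].

**Proposition 10** *Let $n=2$, $0<\varepsilon<1$, and*

$$B=\begin{bmatrix}1&0\\2(1-\varepsilon)&1\end{bmatrix}.$$

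*Use the identity order, and take $\rho_k=1/\theta_k$ whenever $g^k\neq0$. Then $\rho_k\in[\varepsilon/2,1]$, and for all maximal monotone $T_1,T_2$ with $S\ne\emptyset$,*

$$\|g^k\|\le(\varepsilon+\sqrt2\,e^{-\varepsilon k/2})R.$$

*In particular, for $K\ge2$, the choice $\varepsilon=2(\log K)/K$ gives $\|g^K\|\le2(1+\log K)R/K$.*

*Proof.* Use the coordinates $\zeta=z+w_1$ and $\psi=z-w_1$, in which $\|p\|^2=(\|\zeta\|^2+\|\psi\|^2)/2$. The maps $N_i=2(I+T_i)^{-1}-I$ are nonexpansive. The sweep reads

$$x_1+y_1=\zeta,\qquad x_2+y_2=m,\qquad\text{where } m=\varepsilon\psi+(1-\varepsilon)N_1\zeta.$$

The two coordinates of $g$ are

$$a=\tfrac12(\zeta-N_2m)=-v_2-(1-\varepsilon)v_1,\qquad b=\tfrac\varepsilon2(\psi-N_1\zeta)=-\varepsilon v_1.$$

Thus $2\langle u,v\rangle_n=\|a\|^2+(2/\varepsilon-1)\|b\|^2$, and so $1\le\theta\le2/\varepsilon$. The update is $(\zeta,\psi)\leftarrow(\zeta-a,\psi-b)$.

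At a solution, $\psi=N_1\zeta$ and $\zeta=N_2\psi$. Nonexpansiveness and (5) therefore give $\|b_k\|\le\varepsilon R$ and $\|a_0\|\le\sqrt2R$. Since $\zeta_{k+1}=(\zeta_k+N_2m_k)/2$,

$$\|a_{k+1}\|\le\tfrac12\|a_k\|+\tfrac12\|m_{k+1}-m_k\|\le(1-\varepsilon/2)\|a_k\|+(\varepsilon/2)\|b_k\|.$$

Iterating this inequality and using $\|g^k\|\le\max\{\|a_k\|,\|b_k\|\}$ proves the result. □

## 7 Conclusions and future research

With three or more operators and constant coefficients, serial processing in a fixed order improves the worst-case residual of Spingarn's method by at most an absolute constant. Reshuffling the order improves it by $n^{1/4}$ in the mean-square sense, up to logarithmic factors, and this exponent is sharp.

Several questions remain open. Proposition 8 leaves a gap of a factor $\log n$. Unlike Proposition 4, it does not bound the best iterate, and its window depends on $B$. For coefficients that vary by iteration, we have only the first-sweep bound of Proposition 9, which does not exclude faster asymptotic rates. Finally, we have not treated a scaling $\eta$ that is tuned to the horizon while the error is measured in a different, fixed norm.

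## A Proof of Lemma 1

Put $N=\|QBQ\|$. Split $\{1,\dots,n\}$ into consecutive intervals $I_1,I_2,I_3$, each of size at least $n/5$. The maps

$$E_jx=x-\frac{\mathbf 1^\top x}{|I_j|}\mathbf 1_{I_j}$$

take values in $\mathbf 1^\perp$ and have norm at most $4$. If $x$ and $y$ are supported in $I_2$, triangularity gives $y^\top Bx=(E_1y)^\top B(E_3x)$. The diagonal block of $B$ on $I_2$ therefore has norm at most $16N$.

Let $m=\mathbf 1_{I_2}/\sqrt{|I_2|}$. Because $B+B^\top$ is positive definite,

$$\|(B+B^\top)m\|^2\le\|B+B^\top\|\;m^\top(B+B^\top)m\le64\|B\|N.$$

The vector $Bm$ vanishes on $I_1$, and $B^\top m$ vanishes on $I_3$. Outside $I_2$, each is thus a restriction of $(B+B^\top)m$. Hence

$$\max\{\|Bm\|,\|B^\top m\|\}\le16N+8\sqrt{\|B\|N}.$$

Every unit vector $x$ equals $E_2x+\xi m$ with $|\xi|\le\sqrt5$. Expanding both arguments of $y^\top Bx$ in this way gives $\|B\|\le C(N+\sqrt{\|B\|N})$, which implies the lemma. □

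## B Proof of Lemma 7

Put

$$t=\mathbf 1^\top B\mathbf 1/n>0,\qquad r=QB\mathbf 1/\sqrt n.$$

The choice of problem depends on whether $t\le\tau\sqrt{1+\|r\|^2}$. In both cases we fix $p=(z,w)$ and write $G=(\mathbb E\|g\|^2)^{1/2}$.

We use one elementary fact about permutations. A uniformly random rearrangement of a zero-sum vector $\xi\in\mathbb C^m$ has mean zero. Its second-moment matrix is $\|\xi\|^2/(m-1)$ times the orthogonal projector onto the zero-sum vectors.

### B.1 The case $t\le\tau\sqrt{1+\|r\|^2}$

Let every $T_i$ be multiplication by $\mathrm i\omega$ on $\mathbb C$, and take $s(z,w)=z$ and $p^0=(1,0)$. Properties 1 and 2 are immediate, and $s(p-q)=-\bar u$.

The vector $v^0=w-\mathrm i\omega z\mathbf 1$ does not depend on the order. Define $u^0$ by $u^0_\pi=Bv^0_\pi$, and put $\hat g=(-\bar v^0,Qu^0)$. Then

$$\mathbb E|\bar u^0|^2=t^2|\bar v^0|^2+\frac{\|PBQ\|_F^2}{n-1}\|Qv^0\|_n^2,$$

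$$\mathbb E\|\hat g\|^2=(1+\|r\|^2)|\bar v^0|^2+\frac{\|QBQ\|_F^2}{n-1}\|Qv^0\|_n^2.$$

The matrix $PBQ$ has rank at most one, so Lemma 1 gives $\|PBQ\|_F\le\|B\|\le C_0\|QBQ\|_F$. Thus $\mathbb E|\bar u^0|^2\le\tau^2\mathbb E\|\hat g\|^2$ once $\tau\ge C_0$.

In the actual sweep, $v=v^0-\mathrm i\omega u$, so (11) gives $\|v-v^0\|_n\le\omega L\|g\|$. If $\omega L(1+\|B\|)\le1$, then both $|\bar u-\bar u^0|$ and $\|g-\hat g\|$ are at most $\|g\|$. Hence $(\mathbb E|\bar u|^2)^{1/2}\le(2\tau+1)G$, which is property 3.

### B.2 A singular value estimate

In the remaining case, $t\ge\tau$ and $\|r\|\le t/\tau$. We show that no large set of columns of $B$ is then close to having low rank. Let $k_0=\lceil46^2n/\tau^2\rceil$, and let $\sigma_j$ denote the $j$th largest singular value.

**Lemma 11** *If $\|r\|\le t/\tau$, and $B_J$ consists of any $k\ge k_0$ columns of $B$, then $\sigma_8(B_J)\ge tk/(184^2n)$.*

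*Proof.* Form eight consecutive groups of $\lfloor k/8\rfloor$ indices from $J$. Consider the eight-dimensional space of vectors that are constant on each group and zero elsewhere. Let $v$ be a unit vector in this space, and put $\beta=\|Bv\|$. It suffices to bound $\beta$ from below.

The sum of $v$ over some group has absolute value at least $\sqrt{k/128}$. Hence $|\sum_{j\le m}v_j|\ge\sqrt k/23$ for some $m$.

Let $f=\mathbf 1/\sqrt n$, so that $Bf=tf+r$. Let $f'$ and $v'$ be $f$ and $v$ with the entries after the $m$th set to zero. By triangularity, this truncation does not change the first $m$ entries of $Bf$ or $Bv$. Therefore

$$f'^\top Bf'\le2t,\qquad v'^\top Bv'\le\beta,\qquad|f'^\top Bv'|\le\beta,$$

and

$$|v'^\top Bf'|\ge\frac t{23}\sqrt{\frac kn}-\frac t\tau\ge\frac t{46}\sqrt{\frac kn}.$$

The Cauchy-Schwarz inequality for $B+B^\top$ now gives $(t/46)\sqrt{k/n}\le\beta+2\sqrt{2t\beta}$. If $\beta\le t$, the right side is at most $4\sqrt{t\beta}$, and the claim follows. If $\beta>t$, the claim is immediate. □

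### B.3 The case $t>\tau\sqrt{1+\|r\|^2}$

Let $\mathcal H=\mathbb C^n$ and $m_i=Qe_i$, so that $\sum_im_i=0$. Let $T_i$ be $1/(\mathrm i\omega)$ times the orthogonal projector onto $\mathbb Cm_i$. Define

$$s(z,w)=\frac1n\sum_im_i^\top w_i,\qquad z^0=0,\qquad w_i^0=\frac n{n-1}m_i.$$

Property 1 is immediate, and property 2 follows from $m_i^\top x_i=\mathrm i\omega\,m_i^\top y_i$. To prove property 3, we express $s(p-q)$ as an average over pairs of operators and bound most of the terms by the residual.

*Reduction to pairs.* Write $y_i=\chi_im_i$, where the vector $\chi\in\mathbb C^n$ depends on the order. Since $\bar y=Q\chi/n$,

$$\|Q\chi\|_n\le\sqrt n\,\|g\|. \tag{14}$$

Let $v^j\in\mathbb C^n$ list the $j$th coordinates of $v_1,\dots,v_n$, and define $w^j$ likewise. Then $v^j=w^j-\chi_je_j+\chi/n$. For $j\ne l$, there is a unique decomposition

$$w^j-w^l=f^{jl}+\gamma_{jl}\mathbf 1+\alpha_{jl}e_j-\alpha_{lj}e_l,\qquad f^{jl}\perp\mathbf 1,e_j,e_l.$$

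Its terms do not depend on the order. With $\beta_{jl}=\alpha_{jl}-\chi_j$, we have

$$v^j-v^l=f^{jl}+\gamma_{jl}\mathbf 1+\beta_{jl}e_j-\beta_{lj}e_l. \tag{15}$$

Multiply (15) by $(e_j-e_l)^\top$ and sum over ordered pairs. Since $\sum_{j\ne l}(e_j-e_l)(e_j-e_l)^\top=2nQ$, we obtain

$$s(p-q)=\frac1n\sum_im_i^\top v_i=\Big(1-\frac1n\Big)\bar\beta,$$

where $\bar\beta$ is the average of $\beta_{jl}$ over ordered pairs $j\ne l$.

Let $\|\cdot\|_*$ be the $L^2$ norm with respect to the random order and an independent uniformly random pair $(j,l)$. We must show that $\|\bar\beta\|_*\le C\tau G$.

*Estimating one coefficient.* Put $\varrho_{jl}=\|QB(v^j-v^l)_\pi\|$. Since $\sum_j\|QBv^j_\pi\|^2=n\|Qu\|_n^2$, we have $\|\varrho\|_*\le2G$.

Condition on $(j,l)$ and on their positions $a=\pi^{-1}(j)$ and $b=\pi^{-1}(l)$. Define two orthogonal projectors by their kernels:

- The kernel of $\Pi_1$ is spanned by $\mathbf 1$, $B\mathbf 1$, $Be_a$ and $Be_b$.
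- The kernel of $\Pi_2$ is spanned by $\mathbf 1$, $B\mathbf 1$, $Be_b$ and four fixed leading left singular vectors of $B$.

By the Eckart-Young theorem,

$$\|\Pi_2B\|_F^2\le\sum_{i\ge5}\sigma_i(B)^2\le\|\Pi_1B\|_F^2.$$

The vector $f^{jl}_\pi$ is a uniform rearrangement of a zero-sum vector on the other $n-2$ positions. The matrix $\Pi_1B$ annihilates $\mathbf 1$, $e_a$ and $e_b$. Conditionally, therefore,

$$\mathbb E\|\Pi_2Bf^{jl}_\pi\|^2\le\frac{\|f^{jl}\|^2}{n-3}\|\Pi_1B\|_F^2=\mathbb E\|\Pi_1Bf^{jl}_\pi\|^2\le\mathbb E\varrho_{jl}^2,$$

where the last step uses (15) and $\Pi_1=\Pi_1Q$.

Equation (15) also gives

$$\beta_{jl}\,\Pi_2Be_a=\Pi_2B(v^j-v^l)_\pi-\Pi_2Bf^{jl}_\pi.$$

Put $D=D_{ab}=\|\Pi_2Be_a\|$. Since $\Pi_2=\Pi_2Q$, we conclude that

$$\|D\beta\|_*\le2\|\varrho\|_*\le4G. \tag{16}$$

*Most weights $D$ are large.* Fix $b$, which determines $\Pi_2$. List the positions $a\ne b$ in increasing order of $D_{ab}$, and let $D_{(k)}$ be the $k$th value. Apply Lemma 11 to the set $J$ of the first $k\ge k_0$ positions. The kernel of $\Pi_2$ has dimension at most seven, so

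$$kD_{(k)}^2\ge\|\Pi_2B_J\|_F^2\ge\sigma_8(B_J)^2\ge c\tau^2k^2/n^2.$$

Call a pair *bad* if $a$ is among the first $k_0$ positions in the list for $b$, and *good* otherwise. For every order, the fraction of bad pairs is $\varepsilon=k_0/(n-1)\le C/\tau^2$. Each fixed pair $(j,l)$ is also bad with probability $\varepsilon$. For every order, the preceding estimate gives

$$D\ge\frac c{\sqrt n}\ \text{ on good pairs},\qquad\frac1{n(n-1)}\sum_{\text{good}}D^{-2}\le\frac{Cn\log n}{\tau^2}=C\tau^2. \tag{17}$$

*Controlling the bad pairs.* Let $\bar\alpha$ be the average of the $\alpha_{jl}$. Then

$$\beta_{jl}=\bar\beta+(\alpha_{jl}-\bar\alpha)-(\chi_j-\bar\chi). \tag{18}$$

By (16) and (17), $\|1_{\rm good}\,\beta\|_*\le C\sqrt n\,G$. The numbers $\alpha_{jl}-\bar\alpha$ do not depend on the order, and $\varepsilon\le1/2$ for large $n$. Hence (14) and (18) give

$$\|\alpha-\bar\alpha\|_*\le\sqrt2\,\|1_{\rm good}(\alpha-\bar\alpha)\|_*\le C\big(\sqrt n\,G+\|\bar\beta\|_*\big).$$

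By (14) and (18) again, $\|\beta\|_*$ satisfies a bound of the same form.

Finally, split the average $\bar\beta$ into its good and bad pairs, and apply the Cauchy-Schwarz inequality to each part. Using (16) and (17),

$$\|\bar\beta\|_*\le C\tau\|D\beta\|_*+\sqrt\varepsilon\,\|\beta\|_*\le C\tau G+\frac C\tau\big(\sqrt n\,G+\|\bar\beta\|_*\big).$$

We have $\sqrt n\le\tau^2$, and $C/\tau\le1/2$ for large $n$. It follows that $\|\bar\beta\|_*\le C\tau G$, which proves property 3. □
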